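# The Price of Learning the Kernel without Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

*Multiple kernel clustering (MKC)* seeks the labeling and the combination of $M$ base kernels that together give the largest margin, under an $\ell_p$ constraint on the kernel weights. We study how much of this margin an efficient algorithm can recover if a small constant fraction of the samples may fall inside the margin. For one kernel, a constant factor is known to suffice. For many kernels, we prove a dichotomy. When $p=1$, we give an $O(\log M)$-approximation. Under the randomized exponential time hypothesis, this is optimal up to a factor $O(\log\log M)$. Under the same hypothesis, every $1<p<\infty$ forces a loss of $M^{(p-1)/(2p(p+1))-\epsilon}$, while our algorithm loses $O(M^{(p-1)/(2p^2)})$. In particular, for the $\ell_2$ constraint with which *MKC* was introduced, the best exponent lies between $1/12$ and $1/8$. The lower bounds hold even on perfectly balanced, outlier-free data, and even if only one percent of the samples must be separated.

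## 1 Introduction

*Maximum margin clustering* [23] labels the data so that a support vector machine trained on those labels has the largest possible margin. The outcome depends on the kernel, and there are no labels with which to validate a choice. Zhao, Kwok and Zhang [24] therefore proposed to optimize the kernel too, over non-negative combinations of $M$ base kernels with weights $\|\boldsymbol\beta\|_p\le1$ (see also [22]). They took $p=2$ and used cutting planes with a concave-convex inner loop. Their analysis guarantees approximate feasibility, but does not compare the margin found with the best one. It leaves open whether the kernel and the clusters can be found together efficiently.

Each half of this task is well understood. With known labels, learning the kernel is a convex problem for every $p\ge1$ [13]. With a known kernel, exact clustering is NP-hard. However, Karnin et al. [12] efficiently find a hyperplane that has $\alpha$ times the optimal margin on all but an $O(\alpha)$ fraction of the samples. Applied to the average of the base kernels, their method loses a further factor $M^{1/(2p)}$, since every feasible $\boldsymbol\beta$ is at most $M^{1/p}$ times the uniform weight vector. We know of no better worst-case polynomial-time guarantee for *MKC*, and of no lower bound that grows with $M$. Other theory concerns recovery in planted models [9] or statistical consistency [15].

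This paper nearly determines the cost of doing both halves at once. The table gives the factor lost in the margin when any fixed fraction of the samples may be given up. The last column assumes the randomized exponential time hypothesis.

| Constraint | Average kernel with [12] | Our algorithm | Not achievable in polynomial time |
|---|---|---|---|
| $p=1$ | $O(M^{1/2})$ | $O(\log M)$ | $c\log M/\log\log M$ |
| $p=2$ | $O(M^{1/4})$ | $O(M^{1/8})$ | $M^{1/12-\epsilon}$ |
| $1<p<\infty$ | $O(M^{1/(2p)})$ | $O(M^{(p-1)/(2p^2)})$ | $M^{(p-1)/(2p(p+1))-\epsilon}$ |

Thus $p=1$ is the only finite value that admits a polylogarithmic approximation. For $p>1$ our two exponents do not coincide; their ratio is $p/(p+1)$. As $p$ grows, both become asymptotic to the exponent obtained by simply averaging the kernels.

The algorithm follows the plan of [12], which reweights the samples and then combines several hyperplanes at random. We combine them with Cauchy coefficients, a standard tool in $\ell_1$ geometry [11, 14], in place of Gaussian ones. The individual hyperplanes come from Nesterov's semidefinite relaxation [18] and Steinberg's interpolation argument [21].

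The polynomial lower bound is the main technical result. For the related problem of computing matrix $p\to q$ norms, the reductions in [2, 4] give almost-polynomial factors. We obtain an explicit power of $M$ by using kernels of high rank and many more samples than kernels. Separating two size parameters in this way is an idea of Dinur and Manurangsi [7], whose random groups of clauses we also use (see also [16]). Our conditioning argument is of the kind used in [5, 19]. We add a soundness bound against label lists of any polynomial size, and a hashing step that turns exponentially many labels into few kernels.

Section 2 formulates the problem and gives the algorithm. Sections 3 and 4 prove the lower bounds for $p=1$ and $p>1$, and Section 5 concludes.

## 2 Multiple Kernel Clustering with a Global Guarantee

**2.1 Formulation.** We are given samples $\mathbf x_1,\dots,\mathbf x_n$ and feature maps $\Phi_1,\dots,\Phi_M$, with $M\ge3$. The features are explicit vectors, obtained for example by factoring the kernel matrices. Fix a rational $p\ge1$, and put

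$$q=\frac{2p}{p+1},\qquad \kappa=\frac{p}{p-1}\quad(\kappa=\infty\text{ if }p=1).$$

For $\mathbf v=(\mathbf v_1,\dots,\mathbf v_M)$, write

$$g_{\mathbf v}(\mathbf x)=\sum_{k}\mathbf v_k^T\Phi_k(\mathbf x),\qquad \|\mathbf v\|_q=\Big(\sum_k\|\mathbf v_k\|^q\Big)^{1/q},$$

where $\|\mathbf v_k\|$ is the Euclidean norm. By Hölder's inequality (see [17]), the regularizer of [24] satisfies

$$\min_{\boldsymbol\beta\ge0,\ \|\boldsymbol\beta\|_p\le1}\ \sum_k\frac{\|\mathbf v_k\|^2}{\beta_k}=\|\mathbf v\|_q^2. \tag{2.1}$$

Here $0/0=0$, and the minimizer is $\beta_k=(\|\mathbf v_k\|/\|\mathbf v\|_q)^{2/(p+1)}$. So $\mathbf v$ determines the kernel weights.

A *clustering* is a pair $(\mathbf v,b)$ that obeys the balance constraint $|\sum_i(g_{\mathbf v}(\mathbf x_i)+b)|\le l$ of [24]. We allow any $0\le l\le n/2$. The *margin* of the clustering is $1/\|\mathbf v\|_q$. It *retains* sample $i$ if $|g_{\mathbf v}(\mathbf x_i)+b|\ge1$. Retained samples have zero slack, and all other samples have slack at most one.

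Translations of the features are absorbed by $b$, so we assume throughout that $\sum_i\Phi_k(\mathbf x_i)=\mathbf 0$ for all $k$. The balance constraint then reads $|b|\le l/n$. Hence $b=0$ is always allowed, and

$$\text{every retained sample has }\ |g_{\mathbf v}(\mathbf x_i)|\ge 1/2. \tag{2.2}$$

**THEOREM 2.1.** *Let $\delta\ge0$, $\alpha>0$ and $\delta+\alpha<1$. Suppose that some clustering has margin $\gamma$ and retains at least $(1-\delta)n$ samples. Given $\delta$ and $\alpha$, a randomized polynomial-time algorithm finds, with high probability, a clustering that retains at least $(1-\delta-\alpha)n$ samples and has margin at least*

$$\frac{\alpha^2\gamma}{1000\,M^{(p-1)/(2p^2)}\,\min\{\ln M,\ \frac{p+1}{p-1}\}}.$$

The proof uses two lemmas. The first finds a hyperplane that is good on average over a given set of samples. The second bounds the cost of merging many such hyperplanes. As usual, we describe the numerical steps in exact arithmetic.

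**2.2 Maximizing the Average Margin.** For a set $R$ of samples, let

$$S(R)=\max_{\|\mathbf u\|_q\le1}\ \sum_{i\in R}|g_{\mathbf u}(\mathbf x_i)|,\qquad \rho_0=\sqrt2\,M^{(p-1)/(2p^2)}.$$

**LEMMA 2.1.** *In randomized polynomial time, with exponentially small failure probability, one can find $\mathbf u$ with $\|\mathbf u\|_q\le1$ and $\sum_{i\in R}|g_{\mathbf u}(\mathbf x_i)|\ge S(R)/\rho_0$.*

*Proof.* Let $\mathbf K_k$ be the $k$th kernel matrix restricted to $R$. For $\mathbf y\in\{\pm1\}^R$, put $z_k(\mathbf y)=\mathbf y^T\mathbf K_k\mathbf y$. The exponent dual to $q$ is $2\kappa$. Therefore

$$\max_{\|\mathbf u\|_q\le1}\sum_{i\in R}y_i\,g_{\mathbf u}(\mathbf x_i)=\|\mathbf z(\mathbf y)\|_\kappa^{1/2},$$

and the equality case of Hölder's inequality gives the maximizer explicitly. In particular, $S(R)^2=\max_{\mathbf y}\|\mathbf z(\mathbf y)\|_\kappa$.

Let $a_\infty=\max_{\mathbf y}\|\mathbf z(\mathbf y)\|_\infty$ and $a_1=\max_{\mathbf y}\|\mathbf z(\mathbf y)\|_1$. Then $S(R)^2\le a_\infty^{1/p}a_1^{1/\kappa}$.

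For a positive semidefinite $\mathbf K$, semidefinite programming with random hyperplane rounding attains $2/\pi$ of $\max_{\mathbf y}\mathbf y^T\mathbf K\mathbf y$ in expectation [18]. Repetition therefore attains half of the maximum, except with exponentially small probability. Apply this to each $\mathbf K_k$ and to $\sum_k\mathbf K_k$. The best of the $M+1$ resulting labelings has

$$\|\mathbf z(\mathbf y)\|_\kappa\ \ge\ \tfrac12\max\{a_\infty,\ M^{-1/p}a_1\}\ \ge\ \tfrac12M^{-1/(p\kappa)}a_\infty^{1/p}a_1^{1/\kappa}\ \ge\ S(R)^2/\rho_0^2.\qquad\square$$

**2.3 Merging Hyperplanes.** Let $C_1,C_2,\dots$ be independent standard Cauchy variables. Then $\sum_a c_aC_a$ is distributed as $(\sum_a|c_a|)\,C_1$. The absolute outputs of several hyperplanes thus add up, whatever their signs. The next lemma is a form of the classical stable type estimate [14].

**LEMMA 2.2.** *Let $\|\mathbf u^a\|_q\le1$, $\lambda_a>0$ and $\Lambda=\sum_a\lambda_a$. With probability at least $1/2$,*

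$$\Big\|\sum_a\lambda_aC_a\mathbf u^a\Big\|_q\le 8e\,\Lambda\,\min\Big\{\ln M,\ \frac{p+1}{p-1}\Big\}.$$

*Proof.* Put $\nu=\max\{q,\ 1+1/\ln M\}\in(1,2]$. The minimum in the statement equals $1/(\nu-1)$, and $\|\mathbf v\|_\nu\le\|\mathbf v\|_q\le e\|\mathbf v\|_\nu$ for all $\mathbf v$.

Let $X_a$ equal $\lambda_aC_a$ if $|\lambda_aC_a|\le4\Lambda$, and zero otherwise. Since $\Pr[|\lambda_aC_a|>x]\le\lambda_a/x$, with probability at least $3/4$ no term is changed. The same tail bound gives

$$\mathbb E|X_a|^\nu\le\int_0^{4\Lambda}\nu x^{\nu-1}\frac{\lambda_a}{x}\,dx=\frac{\nu}{\nu-1}\lambda_a(4\Lambda)^{\nu-1}.$$

The $X_a$ are independent and symmetric. Averaging over their signs and using $\nu\le2$, we get

$$\mathbb E\Big\|\sum_aX_a\mathbf u^a\Big\|_\nu^\nu\le\sum_k\mathbb E\Big(\sum_aX_a^2\|\mathbf u_k^a\|^2\Big)^{\nu/2}\le\sum_a\mathbb E|X_a|^\nu\le\frac{\nu\,(4\Lambda)^\nu}{4(\nu-1)}.$$

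By Markov's inequality, with probability at least $3/4$ this $\nu$-norm is at most $4\Lambda(\nu/(\nu-1))^{1/\nu}\le8\Lambda/(\nu-1)$. □

**Algorithm 1** Multiple kernel clustering by covering and Cauchy rounding.

> **Input:** centered feature maps, and parameters $\delta$ and $\alpha$.
>
> Set $c_i=0$ for all $i$. Throughout, $R$ denotes $\{i:c_i<1\}$.
>
> **for** $a=1,2,\dots$, as long as $|R|>(\delta+\alpha/2)n$:
> 1. Obtain $\mathbf u^a$ by applying Lemma 2.1 to $R$.
> 2. Set $\lambda_a=\min_{i\in R}\,(1-c_i)/|g_{\mathbf u^a}(\mathbf x_i)|$.
> 3. For each $i\in R$, increase $c_i$ by $\lambda_a|g_{\mathbf u^a}(\mathbf x_i)|$.
>
> **Output:** $\mathbf v=(8/\alpha)\sum_a\lambda_aC_a\mathbf u^a$ and $b=0$.

*Proof of Theorem 2.1.* In every round, $R$ contains more than $\alpha n/2$ samples retained by the assumed clustering. By (2.2), $S(R)\ge\gamma\alpha n/4$. Round $a$ therefore increases $\sum_ic_i$ by at least $\lambda_a\gamma\alpha n/(4\rho_0)$. No $c_i$ exceeds one, so $\Lambda\le4\rho_0/(\alpha\gamma)$. Each round removes a sample from $R$, so there are at most $n$ rounds.

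For a sample outside the final $R$, the output $g_{\mathbf v}(\mathbf x_i)$ is Cauchy with scale at least $8/\alpha$. Such a sample fails to be retained with probability at most $\alpha/8$. With probability at least $3/4$, at most $\alpha n/2$ of these samples fail.

Hence, with probability at least $1/4$, enough samples are retained and the bound of Lemma 2.2 holds. The claimed margin follows because $256\sqrt2\,e<1000$. To amplify the success probability, we repeat the last step and keep the best output that retains enough samples. □

## 3 Complexity of the Sparse Formulation

Our lower bounds assume the *randomized exponential time hypothesis (rETH)* [10]: for some $c_0>0$, no bounded-error randomized algorithm decides 3SAT with $N$ clauses in time $O(2^{c_0N})$.

They apply to algorithms with a much weaker guarantee than that of Theorem 2.1. A *$(\rho,\tau)$-algorithm* need only work when some clustering with margin $\gamma$ retains all samples. It must then return, with probability at least $2/3$, a clustering with margin at least $\gamma/\rho$ that retains at least $\tau n$ samples.

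**THEOREM 3.1.** *Let $p=1$ and assume rETH. There is an absolute constant $c_1>0$ such that, for every fixed $\tau\in(0,1]$, no polynomial-time $(\rho,\tau)$-algorithm has $\rho=c_1\tau\ln M/\ln\ln M$. This holds even when every kernel has rank one.*

We use the repeated clause-variable game of [8], together with the parallel repetition theorem [20]. Given a 3SAT formula with $N$ clauses and an integer $\ell$, it yields in time $N^{O(\ell)}$ a biregular bipartite graph $(U,W)$ with the following properties.

- We have $|U|=N^{\Theta(\ell)}$, and every $w\in W$ has $5^\ell$ neighbors.
- Every $u\in U$ has $7^\ell$ possible labels. Every edge $(u,w)$ carries a map $\pi_{uw}$ from these labels to $\{0,1\}^\ell$, the label set of $w$. The edge is *satisfied* if it maps the label of $u$ to that of $w$.
- If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a fraction $8^{-J}$, where $J=\lfloor c_2\ell\rfloor$ and $c_2\in(0,1]$ is an absolute constant.

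Our samples average neighbors of a vertex, at $J$ different scales. A consistent labeling serves all scales at once, whereas any other solution pays for each scale separately. Sampling at all dyadic scales is also used, for a different problem, in [3].

*Proof of Theorem 3.1.* There is one kernel for each pair $(u,\sigma)$ of a vertex $u\in U$ and a label $\sigma$. There is one sample for each outcome of the following uniform choices:

- a scale $t\in\{2,4,\dots,2^J\}$;
- a vertex $w\in W$;
- an affine map of the field with $5^\ell$ elements;
- a vector $\omega\in\{0,1\}^{\ell+1}$.

Identify the field with the neighbors of $w$, and evaluate the affine map at $t$ fixed distinct points. This gives pairwise independent uniform neighbors $u_1,\dots,u_t$ of $w$. For $y\in\{0,1\}^\ell$, let $\chi_y(\omega)=(-1)^{\langle\omega,(1,y)\rangle}$. These functions are orthonormal and have mean zero. The scalar features

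$$\Phi_{(u,\sigma)}=\frac1t\sum_{i:\,u_i=u}\chi_{\pi_{uw}(\sigma)}(\omega)$$

are therefore centered.

Suppose the formula is satisfiable, and let $\mathbf v$ be the indicator vector of a satisfying labeling of $U$. Every output is $\pm1$. So all samples are retained with margin $1/|U|$.

Now suppose it is unsatisfiable, and let $\|\mathbf v\|_1\le\rho|U|$. Put $a_u=\sum_\sigma|v_{(u,\sigma)}|$, so that $\mathbb E_ua_u\le\rho$. Label $u$ at random, choosing $\sigma$ with probability $|v_{(u,\sigma)}|/a_u$, and arbitrarily if $a_u=0$.

Let $\mathrm{agr}(w,u,u')$ be the probability that independently drawn labels of $u$ and $u'$ have the same image at $w$. For independent uniform neighbors $u,u'$ of a uniform $w$, its mean is at most $8^{-J}$. Indeed, this mean is the expected fraction of satisfied edges when each $w$ copies the image of a fresh label of a random neighbor.

Write $g_{\mathbf v}=\frac1t\sum_ih_i$, where $h_i=\sum_\sigma v_{(u_i,\sigma)}\chi_{\pi_{u_iw}(\sigma)}$. Then $|h_i|\le a_{u_i}$, and orthonormality gives

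$$|\mathbb E_\omega h_ih_{i'}|\le a_{u_i}a_{u_{i'}}\,\mathrm{agr}(w,u_i,u_{i'}).$$

Fix $t$. We bound the event that some $a_{u_i}$ exceeds $t$ by a union bound, and apply Markov's inequality to $g_{\mathbf v}^2$ on its complement. This gives

$$\Pr\big[|g_{\mathbf v}|\ge\tfrac12\ \big|\ t\big]\le\mathbb E_u\Big[t\,\mathbf 1_{a_u>t}+\frac{4a_u^2}{t}\mathbf 1_{a_u\le t}\Big]+4t^2\,8^{-J}.$$

Summed over the powers of two $t$, the expression in brackets is at most $2a_u+8a_u$. By (2.2), the retained fraction is at most $10\rho/J+4\cdot2^{-J}$. This is less than $\tau$ when $\rho\le\tau J/20$ and $J$ is large.

Take $\ell=\lceil\sqrt N\rceil$. Then $\ln M=\Theta(\ell\ln N)$ and $J=\Theta(\ln M/\ln\ln M)$. The instance has size $\exp(O(\sqrt N\ln N))$, so the supposed algorithm would contradict rETH. □

Taking $\ell$ to be a large constant shows that every constant ratio is NP-hard for $p=1$.

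## 4 Complexity of the Non-Sparse Formulation

Throughout this section $p>1$, and

$$\theta=\frac{p-1}{2p(p+1)}=\frac1{2\kappa(p+1)}.$$

**THEOREM 4.1.** *Assume rETH. For every fixed $\epsilon\in(0,\theta)$ and $\tau\in(0,1]$, there is no polynomial-time $(M^{\theta-\epsilon},\tau)$-algorithm.*

The proof passes through a combinatorial problem that we call *vector selection*. Its input is a finite list of non-negative vectors in $\mathbb R^M$ for each $w$ in a finite set $W$. The task is to choose one vector $\mathbf a_w$ from each list so as to maximize $\|\mathbf z\|_\kappa$, where $\mathbf z=\mathbb E_w\mathbf a_w$.

We first construct instances of this problem, then establish their gap in three lemmas, and finally turn them into clustering instances. Constants may depend on $p$ and $\epsilon$, and $N$ is assumed sufficiently large.

**4.1 The Construction.** We use the quasi-linear PCP theorem [1, 6], in the form of [7, Theorem 6]. There are constants $\epsilon_0\in(0,1)$ and $\Delta$ such that a 3SAT formula with $N_0$ clauses can be converted in polynomial time into a 3CNF formula with $N\le N_0(\log N_0)^{O(1)}$ clauses. Each variable of the new formula occurs in at most $\Delta$ clauses. If the original formula is satisfiable, so is the new one. Otherwise every assignment violates at least $\epsilon_0N$ clauses.

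Set

$$r=\lfloor N^{1/10}\rfloor,\qquad d=\lfloor r^{1-\epsilon}\rfloor,\qquad j=\lceil 11/\epsilon\rceil,\qquad \zeta=\frac{\epsilon_0}{400\Delta^3},$$

$$t=d^{\,j},\qquad s=r^{2j},\qquad Q=\lceil4t^{p-1}\rceil,\qquad M=sQ.$$

*Groups and pieces.* Form $r^2$ *groups* of clauses, placing each clause in each group independently with probability $1/r$. With probability $1-o(1)$:

1. every group has between $(1-\zeta)N/r$ and $(1+\zeta)N/r$ clauses, and hence at most $6N/r$ variables;
2. any two groups share at most $(1+\zeta)N/r^2$ clauses;
3. any two groups share at most $4\Delta^2N/r^2$ variables.

Indeed, the three counts have means $N/r$, $N/r^2$ and at most $3\Delta^2N/r^2$. Each is a sum of $O(N)$ indicators, each independent of all but $O(1)$ others, so each has variance $O(N)$. Chebyshev's inequality and a union bound give failure probability $O(r^8/N)=o(1)$. We assume these three properties from now on.

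A *piece* is a group together with an assignment to its variables that satisfies all its clauses. Two pieces *conflict* if they give different values to a common variable.

*Records and indices.* A *record* is a $j$-tuple of pieces. Its *base* is the underlying $j$-tuple of groups, so there are $s$ possible bases. Give every record an independent uniform hash value in $\{1,\dots,Q\}$. The *index* of a record is the pair formed by its base and its hash value. The $M$ possible indices will be our kernels.

*Blocks and labels.* A *block* is a tuple $w=(R_1,\dots,R_j)$, where each *row* $R_a$ is a set of $d$ groups. Let $W$ be the set of all blocks. A *label* $\psi$ of $w$ is an assignment to all variables of its groups that satisfies all their clauses. If some block has no label, the formula is unsatisfiable and we stop.

Choosing one group from each row and restricting $\psi$ to each of them produces a record. Let $Y(w,\psi)$ be the set of these $t$ records, and let $T(w,\psi)$ be the set of their indices. The records have distinct bases, so $|T(w,\psi)|=t$. The list of $w$ consists of the indicator vectors of the sets $T(w,\psi)$.

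Let $L$ be the number of pairs $(w,\psi)$. Then

$$\ln L\le2jd\ln r+6jdN/r=O(N^{1-\epsilon/10}), \tag{4.1}$$

and the whole construction takes time $\exp(O(N^{1-\epsilon/10}))$.

For a choice of labels $(\psi_w)$, we have $z_k=\Pr_w[k\in T(w,\psi_w)]$. A fixed base lies in $R_1\times\dots\times R_j$ with probability $(d/r^2)^j=t/s$. Consequently

$$0\le z_k\le t/s,\qquad \sum_kz_k=t. \tag{4.2}$$

If all labels come from one satisfying assignment, exactly $s$ coordinates of $\mathbf z$ equal $t/s$ and the rest vanish. In that case

$$\|\mathbf z\|_\kappa=Z:=t\,s^{-1/p},\qquad\text{and}\quad Z^\kappa=t\,(t/s)^{\kappa-1}. \tag{4.3}$$

**4.2 The Unsatisfiable Case.** In this subsection, every assignment violates at least $\epsilon_0N$ clauses. We first show that pieces spread over many groups must often conflict.

**LEMMA 4.1.** *Let $\mu$ be a distribution on pieces under which every group has probability at most $\zeta/r$. Then two independent draws from $\mu$ conflict with probability at least $\zeta$.*

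*Proof.* For a clause $C$, let $c(C)$ be the probability that the drawn group contains $C$. By properties 1 and 2, for a uniform clause,

$$\mathbb E\,c(C)\ge\frac{1-\zeta}{r},\qquad \mathbb E\,c(C)^2\le\frac{1+\zeta}{r^2}+\frac\zeta r\cdot\frac{1+\zeta}{r}\le\frac{1+3\zeta}{r^2}.$$

Thus $\mathbb E(r\,c(C)-1)^2\le5\zeta$. At most $20\zeta N\le\epsilon_0N/2$ clauses therefore have $c(C)<1/(2r)$.

Give each variable the value that it is more likely to receive under $\mu$. This assignment violates at least $\epsilon_0N/2$ clauses with $c(C)\ge1/(2r)$. Every piece whose group contains such a clause satisfies it. So some variable of the clause receives its less likely value with probability at least $1/(6r)$.

There are at least $\epsilon_0N/(2\Delta)$ such variables. On each of them, two draws disagree with probability at least $1/(18r^2)$. The expected number of disagreements is therefore at least $\epsilon_0N/(36\Delta r^2)$.

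Suppose the conflict probability were below $\zeta$. The two draws have the same group with probability at most $\zeta/r$. By properties 1 and 3, the expected number of disagreements would be at most

$$\zeta\cdot\frac{4\Delta^2N}{r^2}+\frac\zeta r\cdot\frac{6N}{r}\le\frac{10\Delta^2\zeta N}{r^2}=\frac{\epsilon_0N}{40\Delta r^2},$$

a contradiction. □

The next lemma allows each group a polynomially long list of pieces. Put $m=\lceil\ln^2r\rceil$. For a set $\mathcal P$ of pieces, call an ordered $m$-tuple of distinct groups *$\mathcal P$-consistent* if one can choose a piece of $\mathcal P$ on each of them so that no two conflict.

**LEMMA 4.2.** *Fix a constant $K\ge1$. For large $N$, every set $\mathcal P$ of at most $r^K$ pieces has at most $r^{(1+\epsilon)m}$ consistent tuples.*

*Proof.* Suppose there are more. Choose a consistent tuple $(G_1,\dots,G_m)$ uniformly. Then choose non-conflicting pieces $(X_1,\dots,X_m)$ of $\mathcal P$ on it, uniformly among the possibilities. The sequence $(X_i)$ is exchangeable.

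Let $H$ denote entropy in nats, and put $h_i=H(X_{i+1}\mid X_1,\dots,X_i)\in[0,K\ln r]$. By telescoping, some $0\le i<\lfloor\epsilon m/(2K)\rfloor$ has $h_i-h_{i+1}=O(1/\ln r)$. Fix this $i$ and write $V=(X_1,\dots,X_i)$.

Given $V$, the pieces $X_{i+1}$ and $X_{i+2}$ have a common distribution $\mu_V$. Let $f(V)$ be the probability that two *independent* draws from $\mu_V$ conflict. The actual pair never conflicts. Its relative entropy with respect to $\mu_V\otimes\mu_V$ is therefore at least $-\ln(1-f(V))\ge f(V)$. Hence

$$\mathbb Ef(V)\le I(X_{i+1};X_{i+2}\mid V)=h_i-h_{i+1}=o(1). \tag{4.4}$$

On the other hand, $H(V)\le(\epsilon/2)m\ln r$. Exchangeability gives

$$(1+\epsilon)m\ln r\le H(G_1,\dots,G_m)\le H(V)+m\,H(G_{i+1}\mid V).$$

So $H(G_{i+1}\mid V)\ge(1+\epsilon/2)\ln r$.

Call a group *light* if its probability under $\mu_V$ is at most $r^{-1-\epsilon/4}$, and let $\lambda(V)$ be the total probability of the light groups. At most $r^{1+\epsilon/4}$ groups are not light, and there are $r^2$ groups in all. Thus

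$$H(G_{i+1}\mid V)\le\ln2+(1+\epsilon/4)\ln r+2\,\mathbb E\lambda(V)\ln r.$$

It follows that $\mathbb E\lambda(V)\ge\epsilon/10$ for large $N$. So $\lambda(V)\ge\epsilon/20$ with probability at least $\epsilon/20$.

For such $V$, condition $\mu_V$ on the group being light. Every group then has probability at most $(20/\epsilon)r^{-1-\epsilon/4}\le\zeta/r$. Lemma 4.1 gives $f(V)\ge\zeta\lambda(V)^2$. Hence $\mathbb Ef(V)\ge\zeta(\epsilon/20)^3$, which contradicts (4.4). □

An index can be shared by exponentially many records, so Lemma 4.2 does not apply directly to sets of indices. The third lemma bridges this gap.

**LEMMA 4.3.** *With probability $1-o(1)$ over the hash values, every choice of labels and every set $P$ of indices satisfy*

$$\sum_{k\in P}z_k\le\frac{2t|P|}{M}+N.$$

*Proof.* We first show that every set $Y_0$ of at most $Mt$ records satisfies

$$\mathbb E_w\max_\psi|Y(w,\psi)\cap Y_0|\le2m^j. \tag{4.5}$$

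Let $\mathcal P$ be the set of pieces occurring in $Y_0$. It has at most $jMt=r^{O(1)}$ elements. By Lemma 4.2, at most $r^{(1+\epsilon)m}/m!$ unordered sets of $m$ groups are $\mathcal P$-consistent. A random row contains one of them with probability at most

$$\frac{r^{(1+\epsilon)m}}{m!}\Big(\frac d{r^2}\Big)^m\le\frac1{m!}.$$

Suppose no row of $w$ contains one. Then any label of $w$ restricts to a piece of $\mathcal P$ on fewer than $m$ groups in each row, and so yields at most $m^j$ records of $Y_0$. The left side of (4.5) is thus at most $m^j+jt/m!\le2m^j$.

Next we use the randomness of the hash values. Let $e_P(w)$ be $1/Q$ times the number of indices in $P$ whose base lies in $R_1\times\dots\times R_j$. Then $\mathbb E_we_P(w)=t|P|/M$.

Fix $P$ and a sequence of $M$ pairs $(w_a,\psi_a)$. Let $X$ count the distinct records in $\bigcup_aY(w_a,\psi_a)$ whose index lies in $P$. This is a sum of independent indicators with mean at most $\sum_ae_P(w_a)$. So $\mathbb E\exp(X)\le\exp(2\sum_ae_P(w_a))$, and the inequality

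$$X<\sum_{a=1}^M\big(2e_P(w_a)+\ln L+1\big) \tag{4.6}$$

fails with probability at most $(eL)^{-M}$. There are $2^ML^M$ choices of $P$ and the sequence. With probability at least $1-(2/e)^M$, (4.6) holds for all of them. Assume that it does.

Suppose the lemma fails for some labels $(\psi_w)$ and some $P$. By (4.1), $N\ge2m^j+\ln L+1$. We choose $M$ blocks in turn, letting $Y_0$ be the union of the sets $Y(w,\psi_w)$ chosen so far.

At each step, let $n_w$ count the records of $Y(w,\psi_w)\setminus Y_0$ whose index lies in $P$. By (4.5),

$$\mathbb E_w\big[n_w-2e_P(w)\big]\ \ge\ \sum_{k\in P}z_k-2m^j-\frac{2t|P|}{M}\ >\ \ln L+1.$$

So we can choose a block with $n_w>2e_P(w)+\ln L+1$. After $M$ steps, the chosen sequence violates (4.6). □

We now combine these facts. Let $P=\{k:z_k\ge4t/M\}$. Then $2t|P|/M\le\frac12\sum_{k\in P}z_k$, so Lemma 4.3 gives $\sum_{k\in P}z_k\le2N$. Using (4.2) and $(p-1)(\kappa-1)=1$, we obtain

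$$\|\mathbf z\|_\kappa^\kappa\le2N\Big(\frac ts\Big)^{\kappa-1}+t\Big(\frac{4t}{sQ}\Big)^{\kappa-1}\le(2N+1)\Big(\frac ts\Big)^{\kappa-1}.$$

Compare this with (4.3). For every choice of labels,

$$\|\mathbf z\|_\kappa\le Z/\Gamma,\qquad\text{where}\quad\Gamma=\Big(\frac t{3N}\Big)^{1/\kappa}\ge M^{2\theta(1-2\epsilon)}. \tag{4.7}$$

For the last inequality, note that $N=O(r^{10})$ and $j\epsilon\ge11$ give $t/(3N)\ge r^{j(1-2\epsilon)}$, while $M\le r^{j(p+1)}$ for large $N$.

**4.3 From Vector Selection to Clustering.**

*Proof of Theorem 4.1.* Let $D$ be the least integer with $2^D>L$. For each block, assign distinct non-constant characters $\chi_\psi:\{0,1\}^D\to\{\pm1\}$ to its labels. The samples are the pairs $(w,\omega)\in W\times\{0,1\}^D$. With $\mathbf e_{w,\psi}$ denoting the standard basis of $\mathbb R^L$, define

$$\Phi_k(w,\omega)=\sum_{\psi:\ k\in T(w,\psi)}\chi_\psi(\omega)\,\mathbf e_{w,\psi}.$$

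These features are centered, and

$$g_{\mathbf v}(w,\omega)=\sum_\psi c_{w,\psi}\,\chi_\psi(\omega),\qquad c_{w,\psi}=\sum_{k\in T(w,\psi)}v_k(w,\psi).$$

Put $\gamma_0=(Z/|W|)^{1/2}$.

Suppose the formula is satisfiable, and let the labels $\psi_w$ come from a satisfying assignment. Set $v_k(w,\psi_w)=1/t$ for $k\in T(w,\psi_w)$, and set all other coordinates to zero. Every output is $\pm1$, and exactly half of them are positive. Exactly $s$ of the vectors $\mathbf v_k$ are non-zero, each with $\|\mathbf v_k\|^2=|W|/(st)$. Since $2/q=1+1/p$, we get $\|\mathbf v\|_q^2=|W|/Z$. So all samples are retained with margin $\gamma_0$.

Suppose the formula is unsatisfiable, and let $\mathbf v\ne\mathbf 0$ be arbitrary. Let $\boldsymbol\beta$ attain the minimum in (2.1), and put

$$A_w=\max_\psi\sum_{k\in T(w,\psi)}\beta_k,\qquad B_w=\sum_\psi\sum_k\frac{v_k(w,\psi)^2}{\beta_k}.$$

Orthonormality and the Cauchy–Schwarz inequality give $\mathbb E_\omega\, g_{\mathbf v}(w,\omega)^2=\sum_\psi c_{w,\psi}^2\le A_wB_w$. By (2.1), $\mathbb E_wB_w=\|\mathbf v\|_q^2/|W|$. For the labels that attain the maxima $A_w$, Hölder's inequality and (4.7) give $\mathbb E_wA_w=\boldsymbol\beta^T\mathbf z\le Z/\Gamma$. Therefore

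$$\frac1n\sum_i|g_{\mathbf v}(\mathbf x_i)|\le\mathbb E_w\sqrt{A_wB_w}\le\frac{\gamma_0\|\mathbf v\|_q}{\sqrt\Gamma}.$$

By (2.2), a clustering with margin at least $\gamma_0/M^{\theta-\epsilon}$ retains a fraction at most

$$2M^{\theta-\epsilon}/\sqrt\Gamma\ \le\ 2M^{2\theta\epsilon-\epsilon}\ \le\ 2M^{-\epsilon/2}\ <\ \tau,$$

where we used $\theta<1/4$.

The supposed algorithm would thus distinguish the two cases with bounded error. By (4.1), the total time would be $\exp(O(N^{1-\epsilon/10}))=2^{o(N_0)}$, contradicting rETH. □

Since $M=N^{O(1)}$, the proof also excludes algorithms whose running time carries an extra factor $\exp(M^c)$, for a small constant $c>0$.

**4.4 Sharpness for Vector Selection.** Equations (4.3) and (4.7) show that, under rETH, vector selection cannot be approximated within $M^{2\theta-\epsilon}$ for any $\epsilon>0$. For $p\ge2$ this exponent is exact. A stronger lower bound for *MKC* would therefore need a different starting problem.

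**THEOREM 4.2.** *For $p\ge2$, vector selection has a polynomial-time $O(M^{2\theta}\log M)$-approximation.*

*Proof.* Let $F(\boldsymbol\beta)=\mathbb E_w\max_{\mathbf a}\boldsymbol\beta^T\mathbf a$, where $\mathbf a$ ranges over the list of $w$. Each non-zero $\boldsymbol\beta\ge0$ yields a selection of value at least $F(\boldsymbol\beta)/\|\boldsymbol\beta\|_p$.

For a set $T$ of coordinates, put $D_w(T)=\max_{\mathbf a}\max_{k\in T}a_k$, with $D_w(\emptyset)=0$, and $G(T)=\mathbb E_wD_w(T)$. The function $G$ is monotone and submodular, and $G(T)\le F(\mathbf 1_T)$. Build $T_1\subset\dots\subset T_M$ by adding coordinates greedily for $G$.

The algorithm tries as $\boldsymbol\beta$ every $\mathbf 1_{T_i}$. It also tries every vector of every list, with its entries capped at $D_w(T_i)$, for every $i$. Let $A$ be the best ratio $F(\boldsymbol\beta)/\|\boldsymbol\beta\|_p$ among the non-zero candidates.

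Let $\mathbf z=\mathbb E_w\mathbf a_w\neq\mathbf 0$ be optimal. Sorting its coordinates, we find $h$ coordinates of size at least $\eta$, for some $h$ and $\eta$ with $\eta h^{1/\kappa}\ge\|\mathbf z\|_\kappa/(1+\ln M)$. Put $\rho=\eta h^{1/\kappa}/A$. It suffices to show $\rho=O(M^{2\theta})$, and we may assume $\rho\ge8$.

We have $\eta\le G(T_1)\le A$. We also have $h\eta\le\|\mathbf z\|_1\le F(\mathbf 1)\le AM^{1/p}$, so $h\le M\rho^{-p}$.

Take $i=\lceil(2A/\eta)^\kappa\rceil\le8h\rho^{-\kappa}\le M$. Every marginal gain of $G$ at $T_i$ is at most $G(T_i)/i\le Ai^{-1/\kappa}\le\eta/2$. Let $\mathbf a_w'$ be $\mathbf a_w$ capped at $D_w(T_i)$. Capping lowers each coordinate of the mean by at most its marginal gain. Using Hölder's inequality,

$$\frac{h\eta^2}2\le\mathbb E_w\,\mathbf z^T\mathbf a_w'\le\mathbb E_wF(\mathbf a'_w)\le A\,\mathbb E_w\|\mathbf a_w'\|_p\le A\|\mathbf z\|_1^{1/p}G(T_i)^{1/\kappa}\le A^2M^{1/p^2}i^{1/(p\kappa)}.$$

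Substituting $\eta=\rho Ah^{-1/\kappa}$ and the bound on $i$ gives $\rho^{2+1/p}=O(M^{1/p^2}h^{1/\kappa-1/p^2})$. The exponent of $h$ is positive for $p\ge2$. So $h\le M\rho^{-p}$ yields $\rho^{p+1}=O(M^{1/\kappa})$, as required. □

## 5 Conclusions

With labels, the choice of $p$ in multiple kernel learning does not affect tractability. Without labels, it separates a logarithmic loss in the margin from a polynomial one. Under rETH, we have determined the loss for $p=1$ up to a $\log\log M$ factor, and its exponent for $p>1$ up to a factor $1+1/p$. These are worst-case statements, and the hard instances for $p>1$ have superpolynomially more samples than kernels. The exact exponent for general kernels remains open.
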